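# A SHORT CONVERGENCE PROOF FOR SHAKE-AND-BAKE ALGORITHMS ON THE BOUNDARY OF BOUNDED POLYHEDRA

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Boender et al. that their shake-and-bake algorithms converge geometrically to the uniform distribution on the boundary of a full-dimensional bounded polyhedron of dimension at least two. The proof covers their whole class of algorithms, and its error bound is never worse than theirs.

*Subject classification:* Simulation, random variable generation: convergence of Markov chains on the boundary of a polytope.

A *shake-and-bake* algorithm samples the boundary $\partial S$ of a polytope $S$ by moving along random chords. Boender et al. (1991) defined a class of such methods, the *SB algorithms*, by a symmetry condition and a positivity condition on the transition density. They proved that the iteration points become uniformly distributed, at a geometric rate that is the same for all starting points in the relative interior of a facet. The main step is a positive lower bound on the four-step transition density. The difficulty is that the one-step density vanishes on the current facet and may be arbitrarily small near it. They deal with this by trimming a margin of width $\epsilon$ from every facet, proving that one $\epsilon$ serves for all points and facets, choosing a route through three trimmed facets for each pair of endpoints, and estimating the four legs of the route.

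Later work has mainly concerned other regions and other chains. Romeijn (1998) allowed nonuniform target distributions, and Evans (2001) studied uniformly distributed reflections. Comets et al. (2009) proved geometric convergence of random reflections in bounded Lipschitz domains whose boundary is almost everywhere continuously differentiable. Their theorem includes the algorithm known as running SB, but not the algorithms that reject points. The rates of Dieker and Vempala (2015) and Fétique (2019) require curvature bounds that exclude polytopes. Janković et al. (2026) treat a billiard extension of running SB on polytopes. They verify irreducibility, aperiodicity and Harris recurrence and apply a theorem of Tierney (1994), which gives convergence without a rate. For the full theorem, the simplest earlier proof known to us is the original one.

In this paper we show that neither the trimming nor the route is needed. If $s(x)$ is the vector of slacks of the constraints at $x$, then integration over whole facets gives

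$$\text{two-step density from } x \text{ to } y\;\ge\;\text{constant}\cdot s(x)'s(y).$$

The facets that contain $x$ or $y$ need no separate estimate, because their slacks are zero. Composing this inequality with itself gives the four-step bound. The density estimate thus consists of two displayed lines, (5) and (6) below.

The plan of combining symmetry with a four-step lower bound is that of Boender et al.; our contribution is the inner product inequality and its use in proving that bound. None of the cited results is assumed. Section 1 recalls the algorithms, Section 2 gives the proof and compares the constants, and Section 3 evaluates them for the cube.

## 1. THE SHAKE-AND-BAKE ALGORITHMS

### 1.1. Notation

Let $d\ge2$, and let

$$S=\{w\in\mathbb R^d: s_i(w)\ge0,\ i=1,\dots,m\},\qquad s_i(w):=b_i-a_i'w,\qquad \|a_i\|=1.$$

Throughout, $S$ is bounded, has an interior point, and has no redundant constraint. Its diameter is $r_S$. We write

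$$F_i:=\{w: s_i(w)=0,\ s_j(w)>0\text{ for all }j\ne i\},\qquad \partial S^0:=F_1\cup\dots\cup F_m.$$

Let $\sigma$ be $(d-1)$-dimensional Lebesgue measure on $\partial S$. The set $\partial S\setminus\partial S^0$ lies in finitely many affine subspaces of dimension $d-2$, so it has measure zero. Integrals are with respect to $\sigma$, and extend over $\partial S^0$ unless another domain is shown. All sets and functions are taken to be measurable.

### 1.2. The Class of SB Algorithms

The iteration points $X^0,X^1,\dots$ start in $\partial S^0$. At $X^n=x\in F_i$, a unit vector $v$ with $a_i'v<0$ is drawn from an absolutely continuous distribution, which may depend on $x$. The ray from $x$ in direction $v$ leaves $S$ at a *hit point* $y$. With probability $\beta(y\mid x)$ the hit point is accepted and $X^{n+1}=y$; otherwise $X^{n+1}=x$.

The map $y\mapsto(y-x)/\|y-x\|$ is locally Lipschitz away from $x$ and so takes null sets to null sets. Hence the hit point has a density and lies in $\partial S^0$ almost surely. Let $p(y\mid x)$ be this density multiplied by $\beta(y\mid x)$. For $x\in F_i$ and $y\in F_j$ we have $p(y\mid x)=0$ if $i=j$. If $i\ne j$, we define $h(x,y)$ by

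$$p(y\mid x)=h(x,y)\,\frac{s_i(y)\,s_j(x)}{\|x-y\|^{d+1}}.\tag{1}$$

Following Boender et al., we speak of an *SB algorithm* if, for all such pairs,

i. $h(x,y)=h(y,x)$;

ii. $h(x,y)\ge\delta_h$, where $\delta_h$ is a positive constant.

Their original, limping and running SB algorithms all belong to this class.

For a bounded function $f$, the transition operator of the chain is

$$Pf(x):=E[f(X^1)\mid X^0=x]=f(x)+\int\big(f(y)-f(x)\big)\,p(y\mid x)\,dy.\tag{2}$$

We also put

$$p_2(y\mid x):=\int p(z\mid x)\,p(y\mid z)\,dz,\qquad p_4(y\mid x):=\int p_2(z\mid x)\,p_2(y\mid z)\,dz.$$

The function $p_4$ accounts for the paths on which four successive hit points are accepted. It is therefore a lower bound for the four-step density $p^{(4)}$ of Boender et al., and

$$\Pr\{X^4\in A\mid X^0=x\}\ge\int_A p_4(y\mid x)\,dy.\tag{3}$$

## 2. THE UNIFORM LIMITING DISTRIBUTION

Our aim is to show that the distribution of $X^n$ tends to $U:=\sigma/\sigma(\partial S)$. We begin with the classical argument of Doeblin (see Doob 1953, p. 197), combined with symmetry as in Smith (1984).

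**Theorem 1.** *Suppose that $p(y\mid x)=p(x\mid y)$ on $\partial S^0\times\partial S^0$, and that for some $\delta>0$ and some integer $\nu\ge1$ we have $\Pr\{X^\nu\in A\mid X^0=x\}\ge\delta\sigma(A)$ for all $x\in\partial S^0$ and $A\subseteq\partial S$. Then, for all such $x$ and $A$ and all $n\ge0$,*

$$\big|\Pr\{X^n\in A\mid X^0=x\}-U(A)\big|\le\big(1-\delta\sigma(\partial S)\big)^{\lfloor n/\nu\rfloor}.$$

**Proof.** Let $f$ be bounded with $\int f=0$. Then $\sup|Pf|\le\sup|f|$, and $\int Pf=0$ by (2) and symmetry. Given $X^0=x$, the distribution of $X^\nu$ minus $\delta\sigma$ is a nonnegative measure of mass $1-\delta\sigma(\partial S)$, and the integral of $f$ against it is $P^\nu f(x)$. Hence

$$\sup|P^\nu f|\le\big(1-\delta\sigma(\partial S)\big)\sup|f|.$$

Apply these facts repeatedly, starting from $f=1_A-U(A)$. ∎

The symmetry of $p$ follows from (1) and condition i. To state the lower bound, define

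$$c:=\frac{\delta_h}{r_S^{d+1}},\qquad \gamma:=\min_{i,j,k:\ k\notin\{i,j\}}\int_{F_k}s_i(z)\,s_j(z)\,dz,\qquad \lambda:=\inf_{x\in\partial S^0}\sum_{k=1}^m s_k(x),$$

where $i=j$ is allowed in the minimum.

**Theorem 2.** *For every SB algorithm and all $x,y\in\partial S^0$,*

$$p_4(y\mid x)\ge c^4\gamma^3\lambda^2>0.$$

We first record three elementary facts about $S$. Boender et al. use half-lines and segments in a similar way in their Lemmas 1 and 2.

**Lemma 1.** *We have $m\ge3$, $\lambda>0$ and $\gamma>0$.*

**Proof.** Since $S$ contains no half-line, every $v\ne0$ satisfies $a_k'v>0$ for some $k$. If $m\le2$, this would fail for $v$ or $-v$ when $v\neq0$ is orthogonal to $a_1$. So $m\ge3$.

Fix an interior point $w$. For $x\in\partial S^0$, the choice $v=w-x$ gives $s_k(x)>s_k(w)$ for some $k$. So $\lambda\ge\min_k s_k(w)>0$.

By nonredundancy, some point violates constraint $k$ only, and the segment from that point to $w$ meets $F_k$. Thus $F_k$ is a nonempty open subset of a hyperplane, and $s_is_j>0$ on it when $k\notin\{i,j\}$. So $\gamma>0$. ∎

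**Proof of Theorem 2.** Let $x\in F_i$ and $y\in F_j$. By (1) and condition ii,

$$p(y\mid x)\ge c\,s_i(y)\,s_j(x),\tag{4}$$

where both sides are zero if $i=j$. Apply (4) to the steps from $x$ to $z\in F_k$ and from $z$ to $y$, integrate over $z$, and sum over $k$:

$$p_2(y\mid x)\;\ge\;c^2\sum_k s_k(x)\,s_k(y)\int_{F_k}s_i(z)\,s_j(z)\,dz\;\ge\;c^2\gamma\sum_k s_k(x)\,s_k(y).\tag{5}$$

The last inequality holds term by term: if $k\in\{i,j\}$, then $s_k(x)s_k(y)=0$, and otherwise the integral is at least $\gamma$.

The right side of (5) no longer involves $i$ or $j$. We insert it twice in the definition of $p_4$:

$$p_4(y\mid x)\;\ge\;c^4\gamma^2\sum_{k,l}s_k(x)\,s_l(y)\int s_k(z)\,s_l(z)\,dz\;\ge\;c^4\gamma^3\sum_k s_k(x)\sum_l s_l(y)\;\ge\;c^4\gamma^3\lambda^2.\tag{6}$$

Here each integral is at least $\gamma$ because, as $m\ge3$, its domain contains some $F_t$ with $t\notin\{k,l\}$. ∎

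By (3) and Theorem 2, Theorem 1 applies with $\nu=4$. This gives the main result.

**Corollary 1** (Theorem of Boender et al.). *Let $S$ be as in Section 1.1, and consider any SB algorithm on $S$. With $\delta:=c^4\gamma^3\lambda^2>0$,*

$$\left|\Pr\{X^n\in A\mid X^0=x\}-\frac{\sigma(A)}{\sigma(\partial S)}\right|\le\big(1-\delta\sigma(\partial S)\big)^{\lfloor n/4\rfloor}$$

*for all $x\in\partial S^0$, $A\subseteq\partial S$ and $n\ge0$. In particular, the iteration points have a uniform limiting distribution from every starting point in $\partial S^0$.*

We now check that nothing has been lost in the constant. Boender et al. choose $\epsilon>0$ so small that every point of $\partial S^0$ has a slack larger than $\epsilon$, and every trimmed facet

$$F_k^\epsilon:=\{z\in F_k: s_j(z)>\epsilon\text{ for all }j\ne k\}$$

has positive measure. They obtain the bound of Corollary 1 with the smaller exponent $n/4-1$ and with $\delta$ replaced by

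$$\delta_\epsilon:=c^4\epsilon^8\Big(\min_k\sigma(F_k^\epsilon)\Big)^3.$$

For any such $\epsilon$ we have $\lambda\ge\epsilon$ and $\gamma\ge\epsilon^2\min_k\sigma(F_k^\epsilon)$. Hence $\delta\ge\delta_\epsilon$, and their density bound and their error bound both follow from ours. Moreover, $\delta$ is $\delta_h^4$ times a factor that depends only on $S$, so their comparison of the bounds for different algorithms through $\delta_h$ carries over unchanged.

## 3. AN EXAMPLE

Let $S=[0,1]^d$. The slacks are $w_t$ and $1-w_t$ for $t=1,\dots,d$, so $\lambda=d$. Each integral in the definition of $\gamma$ equals $1$, $1/2$, $1/3$, $1/4$ or $1/6$, and the last value is attained by $w_t(1-w_t)$. Therefore

$$\delta=c^4\,\frac{d^2}{216},\qquad\text{whereas}\qquad\delta_\epsilon=c^4\,\epsilon^8(1-2\epsilon)^{3(d-1)}\quad(0<\epsilon<1/2).$$

The second expression is largest at $\epsilon=4/(3d+5)$. For this choice, the ratio $\delta/\delta_\epsilon$ is about $3{,}000$ when $d=2$ and grows like $d^{10}$. Both constants contain the factor $c^4=\delta_h^4\,d^{-2d-2}$, however, and we make no claim that the number of iterations needed is polynomial in the dimension.

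## REFERENCES

BOENDER, C. G. E., R. J. CARON, J. F. MCDONALD, A. H. G. RINNOOY KAN, H. E. ROMEIJN, R. L. SMITH, J. TELGEN AND A. C. F. VORST. 1991. Shake-and-Bake Algorithms for Generating Uniform Points on the Boundary of Bounded Polyhedra. *Opns. Res.* **39**, 945–954.

COMETS, F., S. POPOV, G. M. SCHÜTZ AND M. VACHKOVSKAIA. 2009. Billiards in a General Domain With Random Reflections. *Arch. Rational Mech. Anal.* **191**, 497–537.

DIEKER, A. B., AND S. S. VEMPALA. 2015. Stochastic Billiards for Sampling From the Boundary of a Convex Set. *Math. Opns. Res.* **40**, 888–901.

DOOB, J. L. 1953. *Stochastic Processes*. John Wiley, New York.

EVANS, S. N. 2001. Stochastic Billiards on General Tables. *Ann. Appl. Prob.* **11**, 419–437.

FÉTIQUE, N. 2019. Explicit Speed of Convergence of the Stochastic Billiard in a Convex Set. arXiv:1901.02742.

JANKOVIĆ, I., A. CHALKIS, E. TSIGARIDAS AND V. FISIKOPOULOS. 2026. The Billiard Shake-and-Bake Algorithm for Uniform Sampling on the Boundary of Convex Polytopes. arXiv:2612.10874.

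ROMEIJN, H. E. 1998. A General Framework for Approximate Sampling With an Application to Generating Points on the Boundary of Bounded Convex Regions. *Statistica Neerlandica* **52**, 42–59.

SMITH, R. L. 1984. Efficient Monte Carlo Procedures for Generating Points Uniformly Distributed Over Bounded Regions. *Opns. Res.* **32**, 1296–1308.

TIERNEY, L. 1994. Markov Chains for Exploring Posterior Distributions. *Ann. Statist.* **22**, 1701–1762.
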